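# The threshold for perfect simulation of locally stable marked point processes

Claude

*Autonomous unpublished manuscript*

## Abstract

For a locally stable Markov marked point process, let $c$ bound the mean number of points of the dominating Poisson process that are incompatible with a given marked point. The branching bound for the clan of ancestors algorithm requires $c<1$. It is shown that the threshold for this class of models is $c=e$. The interactions may be of any order, need be neither attractive nor repulsive, and may have arbitrarily overlapping neighbourhoods. If $c<e$, boundary effects decay exponentially and the spatial birth-and-death process has a spectral gap bounded below in terms of $c$ alone. Given such a $c$, an exact sample can be drawn at an expected cost quadratic in the mean size of the dominating pattern. For finite range interactions, the cost is linear, with a constant depending on the dimension, range and stability bound as well, and there is at most one infinite volume Gibbs process. For every $c>e$, there are models whose boundary effects do not decay and which cannot be sampled in polynomial time unless NP = RP.

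*Keywords:* Exact simulation; Gibbs uniqueness; Incompatibility index; Local stability; Markov marked point process

## 1. Introduction

Soon after Propp and Wilson (1996) introduced coupling from the past, two general exact samplers for locally stable point processes were found: dominated coupling from the past (Kendall and Møller, 2000) and the clan of ancestors algorithm (Ferrari et al., 2002). Van Lieshout and Stoica (2006) adapted these and other methods to marked processes and compared their ranges of applicability by simulation. Coupling from the past covered the widest range, but is hard to use without monotonicity. The clan of ancestors algorithm needs only a local stability bound and an incompatibility index, but it broke down earlier. This raises the question of how far any algorithm can go on those two pieces of information.

The relevant parameter is the mean number $c$ of dominating points that are incompatible with a given point. Clans are bounded by a subcritical branching process if $c<1$. Disagreement percolation (van den Berg and Maes, 1994; Hofer-Temmel and Houdebert, 2019) gives uniqueness up to the percolation threshold of the incompatibility graph. That threshold is about $4.5$ for discs in the plane, but it tends to $1$ for balls in high dimension (Penrose, 1996). To our knowledge, no condition on $c$ alone weaker than $c\le 1$ was known to suffice for the whole class.

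Much more is known for repulsive pairwise interactions. In that setting a neighbour may be weighted by the strength of its interaction. Huber (2012) reached the value $2$, and Michelen and Perkins (2022, 2023) proved uniqueness and spatial mixing up to $e$ by a continuum version of the recursion of Weitz (2006). Anand et al. (2023) gave a matching exact sampler for finite range. Göbel et al. (2026) obtained considerably larger ranges for particular repulsive potentials, including hard spheres. For pair potentials with an attractive part, He (2024) extended the recursion in the presence of a hard core, and Baguley et al. (2024) proved uniqueness under a weighted form of $c<1$. Criteria of cluster expansion type exist for many-body interactions (Neumann, 2026).

The purpose of this paper is to show that $c<e$ suffices for every locally stable Markov marked point process, and that $e$ cannot be replaced by a larger number. In this sense no combination of attraction, repulsion and higher order interaction is worse than a hard core on a tree. For particular families, the criteria above may of course reach further.

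The recursion of Michelen and Perkins uses the factorisation of the conditional intensity over neighbours, which is not available here. We replace it by a comparison with a Poisson random variable (Lemma 6), proved by revealing the neighbourhood of a point in an adaptively chosen order. This comparison is the main new ingredient. The steps from there to a spectral gap and to exact samplers adapt known ideas, which are credited where they are used.

The plan of the paper is as follows. Section 2 contains the definitions and results. The central inequality is proved in Section 3 and applied to mixing in Section 4. Two exact samplers are given in Sections 5 and 6, and optimality is shown in Section 7.

## 2. Marked point processes

### 2.1. Definitions

Let $K\subset\mathbb R^d$ be compact with Lebesgue measure $\nu(K)>0$, let $M$ be a complete separable metric space with a probability measure $\nu_M$, and put $E=K\times M$. A *pattern* is a finite subset of $E$. We write $\mathbf y+x$ and $\mathbf y+\mathbf h$ for disjoint unions, and $|\mathbf y|$ for cardinality.

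Let $\sim$ be a symmetric measurable relation on $E$, with neighbourhoods $N(x)=\{z:z\sim x\}$. We consider densities $f$, with respect to the Poisson process of intensity $\nu\times\nu_M$, such that

$$f(\mathbf y+x)=\Lambda\, g(x;\mathbf y\cap N(x))\,f(\mathbf y)\tag{1}$$

for a constant $\Lambda>0$ and a measurable function $g$ with values in $[0,1]$. Thus $f$ is hereditary, locally stable and Markov, and $\Lambda g$ is its Papangelou conditional intensity. We abbreviate $g(x;\mathbf y\cap N(x))$ to $g(x;\mathbf y)$. For $\sim$ one may take any symmetric relation containing the pairs whose incompatibility index, in the sense of van Lieshout and Stoica (2006, Eq. (5)), is one.

Set

$$\beta=\Lambda\,\nu\times\nu_M,\qquad n=\beta(E),\qquad w(\mathbf y)=\frac{f(\mathbf y)}{f(\emptyset)\Lambda^{|\mathbf y|}} ,$$

and let $c>0$ bound the masses of the neighbourhoods. Then

$$w(\mathbf y+x)=g(x;\mathbf y\cap N(x))\,w(\mathbf y),\qquad \beta(N(x))\le c .\tag{2}$$

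The model has *range* $r$ if related points have locations at most $r$ apart. The *graph distance* between two points is the least number of steps in a $\sim$-chain joining them.

#### 2.1.1. Multi-type hard core process

Let $M$ be the vertex set of a finite graph, with $\nu_M$ uniform, and let $x\sim z$ if the marks of $x$ and $z$ are adjacent. Take $w(\mathbf y)=1$ if no two points of $\mathbf y$ are related, and $w(\mathbf y)=0$ otherwise. This model will show that the results are sharp.

#### 2.1.2. Coverage interaction process

Let the marks be grains of volume at most $v$, and let $x\sim z$ if the translated grains intersect. Let $C_{\mathbf y}(u)$ count the grains covering $u$. For a bounded function $V$ with $V(0)=0$, the density

$$f(\mathbf y)\propto b^{|\mathbf y|}\exp\Big[-\int V(C_{\mathbf y}(u))\,du\Big]$$

satisfies (1) with $\Lambda=b\exp[v\sup_i|V(i+1)-V(i)|]$. In general it has interactions of all orders and is neither attractive nor repulsive.

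#### 2.1.3. Lattice processes

Consider a hereditary binary Markov field $\mathbb P$ on a finite graph of maximum degree $\Delta$, whose conditional odds of occupation are at most $b$. Use the vertices as marks, each of $\beta$-mass $b$. Set $w(\mathbf y)=0$ if a mark is repeated, and otherwise $w(\mathbf y)=\mathbb P(\text{marks of }\mathbf y)/(b^{|\mathbf y|}\mathbb P(\emptyset))$. The set of marks then has law $\mathbb P$, and (2) holds with $c=(\Delta+1)b$.

### 2.2. Conditional distributions

For a Borel set $A\subseteq E$, let $L_A$ be $e^{\beta(A)}$ times the law of the Poisson process of intensity $\beta$ on $A$. A *state* is a pair $(\mathbf h,A)$ with $w(\mathbf h)>0$. Define

$$Z(\mathbf h,A)=\int w(\mathbf h+\mathbf y)L_A(d\mathbf y),\qquad P_{\mathbf h,A}(d\mathbf y)=\frac{w(\mathbf h+\mathbf y)}{Z(\mathbf h,A)}L_A(d\mathbf y).$$

The target distribution is $\pi=P_{\emptyset,E}$. If $X$ has law $P_{\mathbf h,A}$ and $B\subseteq A$, then given $X\cap B=\xi$ the remaining points have law $P_{\mathbf h+\xi,A\setminus B}$. For $x\notin\mathbf h$ put

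$$G(x|\mathbf h,A)=\frac{Z(\mathbf h+x,A)}{Z(\mathbf h,A)}=\mathbb E\,g(x;\mathbf h+X)\in[0,1].$$

This is positive exactly when $w(\mathbf h+x)>0$. By Mecke's formula, on $A$ it is the intensity of $X$ with respect to $\beta$, and $P_{\mathbf h+x,A}$ is the reduced Palm distribution at $x$.

If $w$ is given on all finite patterns in $\mathbb R^d\times M$ and has range $r$, a *Gibbs process* is a point process with the following two properties. Its finite subpatterns almost surely have $w>0$. Its conditional law in each box $B$, given the outside, is $P_{\mathbf h,B\times M}$, where $\mathbf h$ consists of the outside points within distance $r$ of $B$.

The *birth-and-death process* proposes points at rate $\beta$, accepts them with probability $g$, and deletes each point at unit rate. It is reversible with respect to $\pi$, with Dirichlet form $\mathcal E(S)=\mathbb E\sum_{x\in X}(S(X)-S(X\setminus\{x\}))^2$.

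### 2.3. Results

For $c<e$ put

$$\theta=c/e,\qquad \vartheta=\tfrac13(1+\theta+\theta^2)e^{1-\theta}.$$

The derivative of $\vartheta$ in $\theta$ is $\theta(1-\theta)e^{1-\theta}/3>0$, and its value at $\theta=1$ would be $1$. Hence $\vartheta<1$.

**Theorem 1.** *Assume (2) with $c<e$.*

*(a) Let $(\mathbf h_1,A)$ and $(\mathbf h_2,A)$ be states. If $x\notin\mathbf h_1\cup\mathbf h_2$ has graph distance at least $\ell\ge1$ from $\mathbf h_1\triangle\mathbf h_2$, then $G_i=G(x|\mathbf h_i,A)$ satisfy*

$$|G_1-G_2|\le 20\,\vartheta^{\ell-1}(G_1+G_2).$$

*(b) If (2) holds on $\mathbb R^d\times M$ and the range is finite, there is at most one Gibbs process.*

*(c) The birth-and-death process has spectral gap at least $\gamma=6^{-10/(1-\vartheta)}$.*

An *operation* is an evaluation of $g$ or the generation of an elementary random variable, namely a uniform number or location, a mark, or a Poisson count. The algorithms below do nothing else except arithmetic and list handling, which we do not count.

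**Theorem 2.** *Assume (2), with $\Lambda$ and $c<e$ known.*

*(a) If the model has known range $r$, then $\pi$ can be sampled exactly in an expected number $O(1+n)$ of operations. The constant depends only on $c$, $d$ and $\Lambda r^d$.*

*(b) With no assumption on the range, $\pi$ can be sampled exactly in an expected number $O(1+n^2)$ of operations. The constant depends only on $c$.*

**Theorem 3.** *Let $c>e$. Among multi-type hard core processes satisfying (2), the supremum of $|G_1-G_2|$ in the setting of Theorem 1(a) does not tend to zero as $\ell\to\infty$. Unless NP = RP, no randomised algorithm samples the marks of all these processes exactly in expected time polynomial in $n$ and the size of the graph.*

## 3. A contraction inequality

### 3.1. Description

In this section $c<e$, and $w\ge0$ is any measurable function with $w(\emptyset)>0$ that decreases under inclusion. We say that $w$ is *Markov at $x$* if (2) holds for that particular $x$.

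Let $S$ be a measurable function on $\{w>0\}$ whose increments $S(\mathbf y+z)-S(\mathbf y)$ are bounded. For $X$ with law $P_{\mathbf h,A}$, write

$$\Phi(\mathbf h,A)=\mathbb E\,S(\mathbf h+X),\qquad D(z|\mathbf h,A)=\Phi(\mathbf h+z,A)-\Phi(\mathbf h,A),\qquad p(z|\mathbf h,A)=e\,G(z|\mathbf h,A),$$

with $D=0$ if $w(\mathbf h+z)=0$. Since $\mathbb E|X|\le n$, the function $D$ is bounded. We measure the influence of $z$ on $S$ by

$$\|z\|=\sup_{(\mathbf h,A):\,z\notin\mathbf h}\ |D|\max\Big\{1,\ p,\ \frac p{3-p}\Big\}.$$

The maximum is at most $e/(3-e)<10$. The condition $\|z\|\le1$ says that, in every state,

$$|D|\le1,\qquad p|D|\le1,\qquad p+p|D|\le3.\tag{3}$$

**Proposition 4.** *Suppose that $w$ is Markov at $x$, and that $S(\mathbf y+x)-S(\mathbf y)$ equals a constant $\varphi$ whenever $w(\mathbf y+x)>0$. Then*

$$\|x\|\le\vartheta\sup_{z\in N(x)}\|z\|+10|\varphi|.$$

By homogeneity we may assume (3) for all $z\in N(x)$, and must prove $\|x\|\le\vartheta+10|\varphi|$.

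Fix a Borel set $O\subseteq E\setminus N(x)$. For the rest of this section $A$ denotes a subset of $N(x)$, and $(\mathbf h,A)$ stands for $(\mathbf h,A\cup O)$. Let $\mu=\beta/e$. To a state with $x\notin\mathbf h$ attach

$$s=\mu(A)\le\theta,\qquad G=G(x|\mathbf h,A),\qquad F=D(x|\mathbf h,A)-\varphi,$$

with $F=0$ if $G=0$. For every real $m$,

$$G\,(m+F)=\mathbb E\big[g(x;\mathbf h+X)\,\big(m+S(\mathbf h+X)-\Phi(\mathbf h,A)\big)\big].\tag{4}$$

If $s=0$, then $g(x;\mathbf h+X)$ is almost surely constant, so $F=0$.

### 3.2. Sweeping the neighbourhood

A *sweep* of a set $A$ of mass $\mu(A)=s_0$ is a measure preserving isomorphism $t\mapsto z_t$, modulo null sets, from $[0,s_0]$ to $(A,\mu)$. Sweeps exist because $\mu$ is a non-atomic Borel measure. Put $A_t=\{z_u:u>t\}$ and $s(t)=s_0-t$. Let $Z(t),\Phi(t),p(t),D(t)$ refer to the point $z_t$ and the state $(\mathbf h,A_t)$.

Decomposing a pattern according to its first point in the sweep gives

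$$Z(t)=Z(s_0)+e\int_t^{s_0}Z(\mathbf h+z_u,A_u)\,du,$$

and the same formula holds for $Z\Phi$. Hence $Z$ and $\Phi$ are absolutely continuous, with

$$Z'=-pZ,\qquad \Phi'=-pD.\tag{5}$$

In particular, $p$ is the hazard rate of the first point of $X$ in the sweep. For $A'\subseteq A$, sweeping $A\setminus A'$ first and using (3) gives

$$|\Phi(\mathbf h,A)-\Phi(\mathbf h,A')|\le\mu(A\setminus A')\tag{6}$$

for every $\mathbf h$ with $w(\mathbf h)>0$.

The first bound is a form of the usual disagreement coupling.

**Lemma 5.** *In every state, $|F|\le s$.*

*Proof.* Let $\Gamma\in[0,\infty)$ be the supremum of $F-s$ over all states. Take a state with $G>0$, and any sweep. Let $q,\tilde D$ be the analogues of $p,D$ for $(\mathbf h+x,A_t)$, and put $b=\min(p,q)$. If $b>0$, the value of $F$ in the state $(\mathbf h+z_t,A_t)$ is $F^+=F+\tilde D-D$. By (5),

$$-F'=q\tilde D-pD=b(F^+-F)+(q-b)\tilde D-(p-b)D .$$

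One of the last two terms vanishes, and the other is at most $1$ by (3). Thus $U=F-s$ satisfies $-U'\le b(\Gamma-U)$ and $U(s_0)=0$. Since $\int b<3$, it follows that $U(0)\le(1-e^{-3})\Gamma$. States with $G=0$ have $U\le0$. Taking the supremum gives $\Gamma=0$. Now repeat the argument for $-S$. $\square$

### 3.3. Comparison with a Poisson variable

Let $N_s$ be Poisson with mean $s$, and write

$$\omega_j(s)=e^{-s}s^j/j!,\qquad W(k,s)=\mathbb E(k-N_s)_+ .$$

Here $a_\pm=\max(\pm a,0)$. By Jensen's inequality, $W(m+s,s)$ is nondecreasing in $s$ and at least $m_+$.

**Lemma 6.** *In every state and for every real $m$,*

$$G\,(m+F)\le W(m+s,s).$$

*Proof of Proposition 4.* Apply Lemma 6 to $S$ and $-S$, with $m=0$ and $m=1$, and increase $s$ to $\theta$. With $p=eG$, and using Lemma 5, we obtain

$$|F|\le\theta,\qquad p|F|\le\theta e^{1-\theta},\qquad p+p|F|\le(1+\theta+\theta^2)e^{1-\theta}=3\vartheta .$$

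Now $\theta\le\theta e^{1-\theta}\le\vartheta$ and $3\vartheta-p\le\vartheta(3-p)$. Hence $|F|\max\{1,p,p/(3-p)\}\le\vartheta$. Since $|D(x|\mathbf h,A)|\le|F|+|\varphi|$ and $O$ was arbitrary, the proposition follows. $\square$

In the proof of Lemma 6, neighbours whose presence lowers the mean of $S$ cause no difficulty. Those that raise it can produce an excess over the Poisson bound. We reveal the former first. By (6), the mean of $S$ given a remaining neighbour cannot then fall quickly, and Lemma 7 will show that the excess is repaid.

*Proof of Lemma 6.* Let $\Gamma$ be the supremum of $G(m+F)-W(m+s,s)$ over all states and all $m$. By Lemma 5, $0\le\Gamma\le1$.

Fix a state $(\mathbf h,A)$, a number $m$ and $\varepsilon>0$. Removing from $A$ the points $z$ with $w(\mathbf h+z)=0$ changes neither $G$ nor $F$ and does not increase $W(m+s,s)$, so we assume there are none. We also assume $s_0=\mu(A)>0$ and $m+s_0>0$, since otherwise the claim follows from Lemma 5.

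*Step 1: the sweep.* At each time $t_i=i\varepsilon$, split the unswept set $A_{t_i}$ into finitely many classes according to the value of $\lfloor\Phi(\mathbf h+z,A_{t_i})/\varepsilon\rfloor$. Sweep these classes in increasing order until time $t_{i+1}$, and then reclassify.

If $t_i\le t<t_{i+1}$ and $t'>t$, then by (6) and the ordering,

$$\begin{aligned}\Phi(\mathbf h+z_{t'},A_{t'})+t'&\ge\Phi(\mathbf h+z_{t'},A_{t_i})+t_i\\&\ge\Phi(\mathbf h+z_t,A_{t_i})+t_i-\varepsilon\ \ge\ \Phi(\mathbf h+z_t,A_t)+t-3\varepsilon .\end{aligned}\tag{7}$$

*Step 2: the first point.* Put

$$k(t)=m+s(t)+\Phi(t)-\Phi(0),\qquad \zeta(t)=\exp\Big(-\int_0^tp\Big).$$

By (5) and (3), $k'=-(1+pD)\in[-2,0]$. Let $T$ be the first time at which $k=0$ or $s=0$.

In (4), condition on the first point of $X$ in the sweep. If it is $z_t$ with $t<T$, the conditional expectation is (4) for the state $(\mathbf h+z_t,A_t)$, with $m$ replaced by $k+D-s$. It is therefore at most $W(k+D,s)+\Gamma$. If there is no point before $T$, it is (4) for $(\mathbf h,A_T)$, with $m$ replaced by $k(T)-s(T)$. This is at most $W(k(T),s(T))$, by Lemma 5 and the definition of $T$. Hence

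$$G(m+F)\le(1-e^{-3})\Gamma+\int_0^T\zeta\,p\,W(k+D,s)\,dt+\zeta(T)W(k(T),s(T)).$$

Differentiate $\zeta W(k,s)$, using $\partial_sW(k,s)=W(k-1,s)-W(k,s)$. This gives

$$G(m+F)-W(m+s_0,s_0)\le(1-e^{-3})\Gamma+\int_0^T\zeta H\,dt,\tag{8}$$

where, with $W_k$ the left derivative in $k$ and the argument $s$ suppressed,

$$H=p\,[W(k+D)-W(k)-DW_k(k)]-[W(k-1)-W(k)+W_k(k)].$$

*Step 3: the integral.* Suppose that $j<k\le j+1$ for an integer $j\ge0$, and set

$$\delta=j+1-k,\qquad\kappa=k+D-j=1-\delta+D .$$

Since $W(k)=\sum_i\omega_i(k-i)_+$ and $|D|\le1$,

$$H=\omega_{j+1}\,p(\kappa-1)_++\omega_j\,(p\kappa_--\delta).$$

The function $k$ is nonincreasing and falls by less than $2$. So $[0,T)$ splits into at most three intervals $[u_0,u_1)$ on which $j$ is constant. At the end of each, either $\delta=1$ or $u_1=s_0$. On such an interval $\delta'=1+pD$, and $\kappa(t)+2t$ differs by a constant from $\Phi(\mathbf h+z_t,A_t)+t$.

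By (7), Lemma 7 below therefore applies with $\rho=\zeta e^{-s}$. For every $\sigma\in(u_0,s_0]$ it gives

$$\int_{u_0}^{\min(u_1,\sigma)}\rho\,\big[(\sigma-t)\,p(\kappa-1)_++p\kappa_--\delta\big]\,dt\le10\varepsilon .\tag{9}$$

If $j=0$, take $\sigma=s_0$. The left side is then $\int_{u_0}^{u_1}\zeta H$. If $j\ge1$, take $\sigma=s_0-b$ and integrate (9) against $b^{j-1}db/(j-1)!$ over $0<b<s_0-u_0$. This measure has mass at most one, and

$$\int_0^s(s-b)\frac{b^{j-1}}{(j-1)!}\,db=\frac{s^{j+1}}{(j+1)!},\qquad\int_0^s\frac{b^{j-1}}{(j-1)!}\,db=\frac{s^j}{j!}.$$

So in both cases $\int_{u_0}^{u_1}\zeta H\le10\varepsilon$.

The right side of (8) is thus at most $(1-e^{-3})\Gamma+30\varepsilon$. Letting $\varepsilon\downarrow0$ and taking the supremum gives $\Gamma=0$. $\square$

### 3.4. An integral inequality

**Lemma 7.** *Let $0\le u_0<u_1\le\sigma\le1$. On $[u_0,u_1]$, let $p\ge0$ and $D$ be measurable functions satisfying (3). Let $\delta\in[0,1]$ and $\rho\in(0,1]$ be absolutely continuous, with $\delta'=1+pD$ and $\rho'=(1-p)\rho$. Suppose that $u_1=\sigma$ or $\delta(u_1)=1$. Suppose also that, outside a null set, $\kappa=1-\delta+D$ satisfies*

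$$\kappa(t')+2t'\ge\kappa(t)+2t-3\varepsilon\qquad(t<t').$$

*Then*

$$\int_{u_0}^{u_1}\rho\,\big[(\sigma-t)\,p(\kappa-1)_++p\kappa_--\delta\big]\,dt\le10\varepsilon .$$

*Proof.* Write $a=pD$ and $v=p(\kappa-1)=a-p\delta$. Three facts follow from (3).

(i) $1+\delta+v\ge-\delta$. Indeed, the left side is $1+a-(p-1)\delta$, and $1+a\ge(p-2)_+\ge(p-2)\delta$.

(ii) If $v>0$, then $v\le1-\delta$ and $\kappa\ge3/(3-v)$. The first holds because $p(D-\delta)\le pD(1-\delta)$. The second holds because $p\kappa\le p+a\le3$ and $v=p\kappa(1-1/\kappa)$.

(iii) $p\kappa_-\le\delta$. Indeed, if $\kappa<0$, then $-\kappa=|D|-(1-\delta)\le|D|\delta$.

Let $\bar\kappa(t)+2t$ be the running supremum of $\kappa(t)+2t$ outside the null set. Then $\kappa\le\bar\kappa\le\kappa+3\varepsilon$ and $\bar\kappa'\ge-2$ almost everywhere. Define

$$\chi=\min\big\{\sigma-t,\ 1-\delta,\ \tfrac23\bar\kappa_+\big\},\qquad R=\tfrac12\rho\,\delta\,\chi .$$

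The function $\chi+2t$ is nondecreasing, so the singular part of $dR$ is nonnegative. Since $R\ge0$ and $R(u_1)=0$, we have $\int R'\,dt\le0$.

As $(\rho\delta)'=\rho(1+\delta+v)$, the integrand in the lemma equals $R'+\rho\,(p\kappa_--\Xi/2)$, where

$$\Xi=\delta(2+\chi')+\chi(1+\delta+v)-2(\sigma-t)v_+ .$$

It suffices to show that $p\kappa_--\Xi/2\le10\varepsilon$ almost everywhere.

Almost everywhere on $\{\bar\kappa\le0\}$ we have $\chi=\chi'=v_+=0$. There $\Xi=2\delta$, and (iii) gives the claim.

On $\{\bar\kappa>0\}$ we have $p\kappa_-\le9\varepsilon$, so it suffices to prove $\Xi\ge-2\varepsilon$. At almost every time, $\chi'$ is the derivative of any term attaining the minimum.

*Case 1: $\chi=\sigma-t$.* Here $\Xi=\delta+\chi(1+\delta+v-2v_+)$. If $v\le0$, this is at least $\delta(1-\chi)\ge0$ by (i). If $v>0$, it is nonnegative by (ii).

*Case 2: $\chi=1-\delta$.* Here

$$\Xi\ge\delta(1-a)+(1-\delta)(1+\delta+v)-2v_+ .$$

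If $v>0$, the right side is at least $(1+\delta)(1-\delta-v)\ge0$ by (ii). If $v\le0$, it equals

$$\delta(1-a)+(1-\delta)(1+a)-(p-1)\delta(1-\delta)\ \ge\ (3-p)\,\delta(1-\delta)\ \ge\ 0 .$$

*Case 3: $\chi=2\bar\kappa/3$.* Here $\chi'\ge-4/3$, so

$$\Xi\ge\tfrac23\,[\delta+\bar\kappa(1+\delta+v)]-2v_+ .$$

If $v<0$, then $\kappa<1$, and (i) gives $\Xi\ge\frac23\delta(1-\bar\kappa)\ge-2\varepsilon$. If $v=0$, then $\Xi\ge0$. If $v>0$, then by (ii)

$$\Xi\ge\frac{2(1+v)}{3-v}-2v=\frac{2(1-v)^2}{3-v}\ge0.\qquad\square$$

## 4. Spatial and temporal mixing

### 4.1. Proof of Theorem 1(a) and (b)

On patterns in $E\setminus(\mathbf h_1\cup\mathbf h_2)$, put

$$w_i(\mathbf y)=\frac{w(\mathbf h_i+\mathbf y)}{Z(\mathbf h_i,A)},\qquad\bar w=w_1+w_2,\qquad S=w_1/\bar w .$$

The weight $\bar w$ is decreasing and $0\le S\le1$. Apply Section 3 to this pair. Every point has $\|z\|\le10$.

If $z$ has no neighbour in $\mathbf h_1\triangle\mathbf h_2$, adding $z$ multiplies $w_1$ and $w_2$ by the same factor. Hence $\bar w$ is Markov at $z$, and Proposition 4 applies with $\varphi=0$. By induction on $\ell$, $\|x\|\le10\vartheta^{\ell-1}$.

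We may assume $G_1+G_2>0$. Then $\Phi(\emptyset,A)=1/2$ and $\Phi(\{x\},A)=G_1/(G_1+G_2)$. Their difference is at most $\|x\|$ in absolute value, which proves (a).

For (b), the correlation function of $P_{\mathbf h,B\times M}$ with respect to $\beta$ is

$$\prod_{i=1}^jG(x_i\,|\,\mathbf h+x_1+\dots+x_{i-1},B\times M).$$

For fixed $x_1,\dots,x_j$ and a large box $B$, whether this vanishes does not depend on $\mathbf h$. By (a), its oscillation in $\mathbf h$ tends to zero as $B\uparrow\mathbb R^d$. Any two Gibbs processes therefore have the same correlation functions. These are bounded by one, so they determine the distribution (Lenard, 1973). $\square$

### 4.2. Proof of Theorem 1(c)

We follow the route from spectral independence (Anari et al., 2020) to a spectral gap by localisation (Chen and Eldan, 2022). Kuchukova et al. (2026) took this route for repulsive pair potentials.

Let $C=10/(1-\vartheta)$. For $S_\varphi(\mathbf y)=\sum_{z\in\mathbf y}\varphi(z)$ with $|\varphi|\le1$, Proposition 4 applies at every point. Since $\sup_z\|z\|$ is finite, it is at most $C$.

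Fix a state, and write $D_S$ for the function $D$ belonging to $S$. Mecke's formula gives, under $P_{\mathbf h,A}$,

$$\operatorname{Cov}(S,S_\varphi)=\int_A\varphi\,D_S\,G\,d\beta .\tag{10}$$

The linear map $\varphi\mapsto D_{S_\varphi}$ is thus symmetric with respect to $G\,d\beta$, and its norm on $L^\infty$ is at most $C$. By duality and interpolation, so is its norm on $L^2$. Hence $\operatorname{Var}S_\varphi\le C\int_A\varphi^2G\,d\beta$. Taking $\varphi=D_S$ in (10) and using the Cauchy–Schwarz inequality, we get for bounded $S$

$$\int_AD_S^2\,G\,d\beta\le C\operatorname{Var}S .\tag{11}$$

Now give the points of a sample $X$ from $\pi$ independent uniform labels in $[0,1]$. The labelled process satisfies (2) with the same $c$. Let $X_t$ consist of the points with label at most $t$, and let $B_t=E\times(t,1]$. For a bounded function $S$ of the unlabelled pattern, put $V(t)=\mathbb E\operatorname{Var}(S(X)|X_t)$.

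The martingale $\Phi(X_t,B_t)$ jumps by $D_S(z)$ at rate $G(z)\beta(dz)\,dt$ and is absolutely continuous between jumps. Neither $D_S(z)$ nor $G(z)$ depends on the label of $z$. By (11),

$$-V'(t)=\mathbb E\int_ED_S^2\,G\,d\beta\le\frac{C\,V(t)}{1-t}.$$

Consequently $V(5/6)\ge6^{-C}\operatorname{Var}_\pi S$.

In $B_{5/6}$ every neighbourhood has mass less than $1/2$. Couple two birth-and-death processes for a conditional law on this set by using common proposals, acceptance variables and lifetimes. Each point of their symmetric difference dies at rate $1$ and creates new discrepancies at rate at most $1/2$. The expected number of discrepancies thus decays at least as fast as $e^{-t/2}$. By reversibility and the spectral theorem, the conditional process has gap at least $1/2$. Each point lies in $B_{5/6}$ with probability $1/6$, so

$$V(5/6)\le2\cdot\tfrac16\,\mathcal E(S).$$

Hence $\mathcal E(S)\ge6^{-C}\operatorname{Var}_\pi S$. $\square$

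## 5. Perfect simulation for finite range interactions

### 5.1. Description

A *$p$-coin* is a Bernoulli variable with mean $p$. We use two Bernoulli factories.

**(F1)** Given $C\ge1$ and $\varepsilon>0$ with $Cp\le1-\varepsilon$, a $Cp$-coin can be produced from independent $p$-coins, with $p$ unknown, using at most $9.5\,C/\varepsilon$ of them on average (Huber, 2016).

**(F2)** Given $\varepsilon>0$ with $p-q\ge\varepsilon$, a $(p-q)$-coin can be produced from at most $19/\varepsilon$ $p$- and $q$-coins on average. To see this, double a $((1-p)+q)/2$-coin by (F1) and take the complement.

Let $X$ have law $P_{\mathbf h,A}$ and let $B\subseteq A$. Then $X\cap B$ can be generated by *sequential thinning*. Draw a Poisson process of intensity $2\beta$ on $B$, and visit its points in order of their first coordinates. Keep $z$ with probability $G(z|\mathbf h',A')/2$, where $\mathbf h'$ is $\mathbf h$ together with the points kept so far, and $A'$ is $A$ without the part of $B$ already passed. The first point decomposition used for (5) shows that the hazard rate is correct at every stage.

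It remains to produce the coins. We use a recursion in the style of Anand and Jerrum (2022), with Bernoulli factories replacing enumeration as in Anand et al. (2023). Choose an integer $\ell\ge1$ such that

$$\eta=120\,\vartheta^\ell<1,\qquad 2\eta\Lambda\,(2(\ell+1)r)^d\le\tfrac12 .\tag{12}$$

**Algorithm 1** (a $G(x|\mathbf h,A)/2$-coin). Let $I$ be the part of $A$ within distance $\ell r$ of the location of $x$, and $J$ the part at distance in $(\ell r,(\ell+1)r]$. Write $G_\xi=G(x|\mathbf h+\xi,I)$.

1. Toss a $G_\emptyset$-coin. If it shows $0$, return $0$.
2. With probability $1-\eta$, return a fair coin.
3. Otherwise generate $\xi=X\cap J$ by sequential thinning, calling Algorithm 1 for each coin. With $u=G_\xi/G_\emptyset$, return a coin of mean $(u-1+\eta)/(2\eta)$.

A sample from $\pi$ is obtained by sequential thinning with $\mathbf h=\emptyset$ and $A=B=E$.

### 5.2. Proof of correctness

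A $G_\xi$-coin has bounded expected cost. Indeed, $P_{\mathbf h+\xi,I}$ can be sampled by accepting a Poisson pattern $\mathbf y$ on $I$ with probability $w(\mathbf h+\xi+\mathbf y)/w(\mathbf h+\xi)$. Each trial succeeds with probability at least $e^{-\beta(I)}$. One then tosses a $g(x;\mathbf h+\xi+\mathbf y)$-coin.

Step 1 ensures that a point is kept only if the enlarged pattern has positive weight, so every pair encountered is a state. The points of $\xi$ have graph distance at least $\ell+1$ from $x$. By Theorem 1(a), $|u-1|\le\eta(u+1)/6$, which implies $|u-1|\le\eta/2$. The mean required in step 3 thus lies in $[1/4,3/4]$.

To produce that coin, repeatedly choose between a $G_\xi$-coin and a $G_\emptyset$-coin at random and toss it, until a $1$ appears. The last coin is the former with probability $v=u/(1+u)\le3/5$. At most $2/G_\emptyset$ tosses are needed on average. By (F1) we obtain $3v/2$-coins.

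Next choose $i\ge1$ with probability $\frac12(2/3)^i$ and multiply $i$ such coins. The product has mean $\frac12\sum_{i\ge1}v^i=u/2$. Subtract $(1-\eta)/2$ by (F2), and multiply by $1/\eta$ using (F1). The expected cost of all this is $O(1/G_\emptyset)$. Step 3 is reached with probability at most $G_\emptyset$, so the expected cost of a call, excluding its recursive calls, is bounded.

A call makes on average at most $2\eta\beta(J)\le1/2$ direct recursive calls, by (12). The expected total number of calls is therefore at most $2$, and depth $i$ is reached with probability at most $2^{-i}$.

Suppose the recursive calls are exact. By (2) and the finite range, $G(x|\mathbf h,A)=\mathbb E\,G_\xi$. If $G_\emptyset=0$, this is zero and so is the output. Otherwise the output has mean

$$G_\emptyset\Big[\frac{1-\eta}2+\eta\,\mathbb E\,\frac{u-1+\eta}{2\eta}\Big]=\frac12\,\mathbb E\,G_\xi ,$$

as required. By induction, the algorithm is exact if the calls at depth $i$ are replaced by ideal coins. This replacement changes the output with probability at most $2^{-i}$, so the algorithm itself is exact.

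Sampling $\pi$ takes $2n$ coins on average, and all constants depend only on $c$, $d$ and $\Lambda r^d$. This proves Theorem 2(a). $\square$

## 6. Perfect simulation using spatial birth-and-death processes

### 6.1. Description

The constant in Theorem 2(a) grows with $\Lambda r^d$, which may be large when the sparsity of the interaction comes from the marks. The next sampler does not use the geometry. It runs the birth-and-death process and removes the remaining bias by an expensive correction that is rarely needed. The idea of a rare correction is due to Göbel et al. (2024) for finite state spaces. The rejection step is of the kind used by Fill (1998), and Lee et al. (2014) combined atoms with Bernoulli factories.

If $n<1$, plain rejection sampling needs at most $e$ trials on average, so assume $n\ge1$. Write $L=L_E$ and $Z=Z(\emptyset,E)$, and put

$$\Omega=\{\mathbf y:|\mathbf y|\le6n,\ w(\mathbf y)\ge e^{-4n}\},\qquad Z_\Omega=\int_\Omega w\,dL,\qquad\pi_\Omega=\pi(\cdot\,|\,\Omega).$$

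Then $1\le Z_\Omega\le Z\le e^n$. Outside $\Omega$ we have $w\le w^*$, where $w^*(\mathbf y)=e^{-4n}+e^{|\mathbf y|-6n}$. Moreover,

$$\tau=\int w^*\,dL=e^{-3n}+e^{(e-6)n}\le2e^{-3n},$$

and $w^*L/\tau$ is an explicit mixture of two Poisson processes. In particular, $Z_\Omega/Z\ge1-\tau$.

A *trial* draws a Poisson pattern $\mathbf y$ of intensity $\beta$ and accepts it with probability $w(\mathbf y)\mathbf 1_\Omega(\mathbf y)$. It succeeds with probability $e^{-n}Z_\Omega$. The first accepted pattern has law $\pi_\Omega$, so testing whether it is empty gives a $1/Z_\Omega$-coin at expected cost $O(ne^n)$.

Let $t=10n/\gamma$. Let $Q$ be the kernel on $\Omega$ that runs the birth-and-death process for time $3t$, and returns to its starting pattern if the result lies outside $\Omega$. It is reversible with respect to $\pi_\Omega$, and one step costs $O(n^2)$ on average. Let $\Pi(\mathbf y,\cdot)=\pi_\Omega$, and define $\tilde Q$ by

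$$Q=(1-e^{-n})\,\Pi+e^{-n}\,\tilde Q .\tag{13}$$

We show below that $\tilde Q$ is a Markov kernel that can be simulated. Put $a=1-e^{-10n}$ and $b=e^{-9n}$.

**Algorithm 2.**

1. With probability $1/(1+\tau)$, go to step 2. Otherwise draw $\mathbf y$ from $w^*L/\tau$, and return it with probability $\mathbf 1\{\mathbf y\notin\Omega\}\,w(\mathbf y)/(w^*(\mathbf y)Z_\Omega)$. If it is not returned, repeat step 1.
2. Obtain $\mathbf y$ by ten steps of $Q$ from $\emptyset$.
3. With probability $a/(a+b)$, return $\mathbf y$.
4. Otherwise perform one trial and, independently, ten steps of $\tilde Q$ from $\mathbf y$. If the trial succeeds and the ten steps end in $\emptyset$, go to step 2. If not, go to step 3 with the same $\mathbf y$.

### 6.2. Proof of correctness

Statements about kernels below hold $L$-almost everywhere. This suffices because $\emptyset$ is an atom of $L$ and the kernels preserve $\pi_\Omega$.

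*A lower bound for $Q$.* Let $P_t$ be the birth-and-death semigroup. Let $j_t(\mathbf y,\cdot)$ be the $L$-density of the part of $P_t(\mathbf y,\cdot)$ on which all points of $\mathbf y$ have died.

By the multivariate Mecke formula, $j_t(\mathbf y,\mathbf y')$ is the success probability of the following experiment. Give the points of $\mathbf y'$ independent unit exponential ages at time $t$, and fail if an age exceeds $t$. Add these points to the proposals, with lifetimes extending beyond $t$. Run the process from $\mathbf y$, and succeed if it ends in $\mathbf y'$. In particular $j_t\le1$, and a $j_{3t}$-coin costs $O(n^2)$ on $\Omega\times\Omega$.

By reversibility, $k_t(\mathbf y,\mathbf y')=Zj_t(\mathbf y,\mathbf y')/w(\mathbf y')$ is symmetric. For $\mathbf y\in\Omega$ it follows that

$$k_t(\mathbf y,\cdot)\le Z/w(\mathbf y)\le e^{5n},\qquad\int k_t(\mathbf y,\cdot)\,d\pi=(1-e^{-t})^{|\mathbf y|}\ge1-6ne^{-t}.$$

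Split the time interval into three equal parts and apply Theorem 1(c) to the middle one. For $\mathbf y,\mathbf y'\in\Omega$,

$$k_{3t}(\mathbf y,\mathbf y')\ge\big\langle k_t(\mathbf y,\cdot),P_tk_t(\mathbf y',\cdot)\big\rangle_\pi\ge(1-6ne^{-t})^2-e^{5n-\gamma t}\ge1-e^{-3n}.$$

Thus $j_{3t}(\mathbf y,\mathbf y')\ge(1-3e^{-3n})\,w(\mathbf y')/Z_\Omega$, and

$$\psi(\mathbf y,\mathbf y'):=j_{3t}(\mathbf y,\mathbf y')-(1-e^{-n})\frac{w(\mathbf y')}{Z_\Omega}\ \ge\ \tfrac12e^{-6n}.\tag{14}$$

So $\tilde Q$ is a Markov kernel, and by (13) it preserves $\pi_\Omega$.

*Simulation of $\tilde Q$.* Repeat the following until a pattern is accepted. With probability $1/(1+e^n)$, take a step of $Q$, and accept its result if an initial point survived or the run ended outside $\Omega$. Otherwise draw a Poisson pattern $\mathbf y'$ of intensity $\beta$, and accept it with probability $\mathbf 1_\Omega(\mathbf y')\psi(\mathbf y,\mathbf y')$, using (F2) and (14).

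The measure accepted in one round is $e^{-n}\tilde Q(\mathbf y,\cdot)/(1+e^n)$. There are $O(e^{2n})$ rounds on average. Each uses on average $O(e^{6n})$ coins of expected cost $O(n^2e^n)$. Hence a step of $\tilde Q$ costs $O(n^2e^{9n})$.

*The output.* Since $\Pi\tilde Q=\tilde Q\Pi=\Pi$, we have $Q^{10}=a\Pi+e^{-10n}\tilde Q^{10}$. By reversibility, the pattern drawn in step 2 has $\pi_\Omega$-density

$$Z_\Omega\,Q^{10}(\mathbf y,\{\emptyset\})=a+b\,B(\mathbf y),\qquad B(\mathbf y)=e^{-n}Z_\Omega\,\tilde Q^{10}(\mathbf y,\{\emptyset\}).$$

Step 4 tosses a $B(\mathbf y)$-coin, so steps 3 and 4 together return $\mathbf y$ with probability $a/(a+bB(\mathbf y))$. Each pass through step 2 thus succeeds with probability $a$, and the result has law $\pi_\Omega$.

One round of step 1 therefore outputs the measure $wL/((1+\tau)Z_\Omega)$, both on $\Omega$ and off it. Hence the algorithm returns a sample from $\pi$.

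On average, step 2 is executed $O(1)$ times, step 4 is executed $O(e^{-9n})$ times, and the second branch of step 1 is taken $O(e^{-3n})$ times. The total expected cost is $O(n^2)$, which proves Theorem 2(b). $\square$

## 7. Optimality of the threshold

The hard core model on a graph, with fugacity $\lambda$, gives an independent set $I$ the weight $\lambda^{|I|}$. For $\Delta\ge3$ let

$$\lambda_c(\Delta)=\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^\Delta},$$

so that $\Delta\lambda_c(\Delta)\to e$. We use two facts, valid for $\lambda>\lambda_c(\Delta)$. First, on the $\Delta$-regular tree cut off at depth $\ell$, the occupation probability of the root has different limits along even and odd $\ell$ (Kelly, 1985). Second, unless NP = RP, the partition function on $\Delta$-regular graphs has no fully polynomial randomised approximation scheme (Sly and Sun, 2014).

*Proof of Theorem 3.* Choose $\Delta$ and a rational $a$ with $\lambda_c(\Delta)<a\le c/\Delta$. For a graph of maximum degree at most $\Delta$, take the process of Section 2.1.1 with $K=[0,1]^d$ and $\Lambda=a|M|$. It satisfies (2), with $n=a|M|$. Its set of marks follows the hard core model with fugacity $\lambda=e^a-1>\lambda_c(\Delta)$.

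Let the graph be the tree of depth $\ell$, let $x$ carry the root as its mark, and let $A$ consist of the points whose marks are not leaves. Take $\mathbf h_1=\emptyset$, and let $\mathbf h_2$ have one point at each leaf. Then $G_1$ and $G_2$ are $(1+\lambda)/\lambda$ times the root occupation probabilities at depths $\ell-1$ and $\ell-2$. By the first fact, their difference does not tend to zero.

Now suppose an exact sampler with polynomial expected time exists. Deleting vertices one at a time writes the reciprocal of the partition function as a product of vacancy probabilities in induced subgraphs. Each is at least $1/(1+\lambda)$, so it can be estimated to small relative error from polynomially many samples. This gives a fully polynomial randomised approximation scheme (Jerrum et al., 1986), and the second fact implies NP = RP. $\square$

## 8. Conclusion

Given only a local stability bound and a bound on the size of the incompatibility neighbourhoods, exact simulation at polynomial cost is possible for all models with $c<e$. Unless NP = RP, it is impossible for the class defined by any $c>e$. Exponential decay of boundary effects has the same threshold. The hard examples have $\Lambda$ growing with the number of marks, so they complement Theorem 2(b) and say nothing about a fixed model in a growing window.

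The two samplers show what is possible in principle. Their constants are large and, unlike coupling from the past, they rely on the bound $c<e$ for their correctness. The critical case $c=e$ is not settled here. It would also be of interest to replace the supremum in (2) by a spectral radius, which would allow grains of unbounded size.

## References

Anand, K., Göbel, A., Pappik, M., Perkins, W., 2023. Perfect sampling for hard spheres from strong spatial mixing. arXiv:2305.02450.

Anand, K., Jerrum, M., 2022. Perfect sampling in infinite spin systems via strong spatial mixing. SIAM J. Comput. 51, 1280–1295.

Anari, N., Liu, K., Oveis Gharan, S., 2020. Spectral independence in high-dimensional expanders and applications to the hardcore model. In: Proc. 61st FOCS, pp. 1319–1330.

Baguley, S., Göbel, A., Pappik, M., 2024. Uniqueness of locally stable Gibbs point processes via spatial birth-death dynamics. arXiv:2407.01321.

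Berg, J. van den, Maes, C., 1994. Disagreement percolation in the study of Markov fields. Ann. Probab. 22, 749–763.

Chen, Y., Eldan, R., 2022. Localization schemes: a framework for proving mixing bounds for Markov chains. In: Proc. 63rd FOCS, pp. 110–122.

Ferrari, P.A., Fernández, R., Garcia, N.L., 2002. Perfect simulation for interacting point processes, loss networks and Ising models. Stochastic Process. Appl. 102, 63–88.

Fill, J.A., 1998. An interruptible algorithm for perfect sampling via Markov chains. Ann. Appl. Probab. 8, 131–162.

Göbel, A., Jenssen, M., Michelen, M., Pappik, M., Perkins, W., Schiller, L., 2026. Uniqueness, analyticity and mixing for Gibbs point processes via spectral gaps. arXiv:2606.28009.

Göbel, A., Liu, J., Manurangsi, P., Pappik, M., 2024. Perfect sampling from rapid mixing. Preprint.

He, Q., 2024. Analyticity for locally stable hard-core gases via recursion. Preprint.

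Hofer-Temmel, C., Houdebert, P., 2019. Disagreement percolation for Gibbs ball models. Stochastic Process. Appl. 129, 3922–3940.

Huber, M., 2012. Spatial birth–death swap chains. Bernoulli 18, 1031–1041.

Huber, M., 2016. Nearly optimal Bernoulli factories for linear functions. Combin. Probab. Comput. 25, 577–591.

Jerrum, M.R., Valiant, L.G., Vazirani, V.V., 1986. Random generation of combinatorial structures from a uniform distribution. Theoret. Comput. Sci. 43, 169–188.

Kelly, F.P., 1985. Stochastic models of computer communication systems. J. Roy. Statist. Soc. Ser. B 47, 379–395.

Kendall, W.S., Møller, J., 2000. Perfect simulation using dominating processes on ordered spaces, with application to locally stable point processes. Adv. Appl. Probab. 32, 844–865.

Kuchukova, A., Vempala, S.S., Zhang, D.J., 2026. Sampling sphere packings with continuum Glauber dynamics. arXiv:2601.18748.

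Lee, A., Doucet, A., Łatuszyński, K., 2014. Perfect simulation using atomic regeneration with application to Sequential Monte Carlo. arXiv:1407.5770.

Lenard, A., 1973. Correlation functions and the uniqueness of the state in classical statistical mechanics. Comm. Math. Phys. 30, 35–44.

Lieshout, M.N.M. van, Stoica, R.S., 2006. Perfect simulation for marked point processes. Comput. Statist. Data Anal. 51, 679–698.

Michelen, M., Perkins, W., 2022. Strong spatial mixing for repulsive point processes. arXiv:2202.08753.

Michelen, M., Perkins, W., 2023. Analyticity for classical gasses via recursion. Comm. Math. Phys. 399, 367–388.

Neumann, J.P., 2026. A multi-body Dobrushin–Sokal criterion, Part II. arXiv:2606.29404.

Penrose, M.D., 1996. Continuum percolation and Euclidean minimal spanning trees in high dimensions. Ann. Appl. Probab. 6, 528–544.

Propp, J.G., Wilson, D.B., 1996. Exact sampling with coupled Markov chains and applications to statistical mechanics. Random Structures Algorithms 9, 223–252.

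Sly, A., Sun, N., 2014. Counting in two-spin models on $d$-regular graphs. Ann. Probab. 42, 2383–2416.

Weitz, D., 2006. Counting independent sets up to the tree threshold. In: Proc. 38th STOC, pp. 140–149.
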